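# Any Rank–Accuracy Curve Is Possible for LoRA: A Gradient-Flow Characterization

Claude

*Autonomous unpublished manuscript*

## Abstract

For the objectives on which the gradient flow of LoRA has been solved, additional rank never increases the final loss. We ask which relations between rank and final loss can occur in general, and we answer this completely for least squares. Given any numbers $\ell_1,\dots,\ell_{m-1}\in[0,1)$, we construct one least-squares loss on matrices with $m$ columns that vanishes at a rank-one update, yet on which rank-$r$ LoRA ends with exactly the fraction $\ell_r$ of its initial loss. This holds under the standard random initialization, with probability arbitrarily close to one, for all initialization scales at once. We then determine how conditioning limits this freedom when the update is small relative to the initialization. For condition number $\kappa$, rank $(1+\kappa^2)k$ almost surely matches the best rank-$k$ update. Below a constant multiple of $\kappa^2$, the ranks at which LoRA recovers a rank-one update can form any prescribed set.

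## 1 Introduction

Low-Rank Adaptation (LoRA) (Hu et al., 2022) fine-tunes a frozen weight matrix by learning an update $W=BA$, with $B\in\mathbb R^{n\times r}$ and $A\in\mathbb R^{r\times m}$. Training starts from $B=0$ and a random $A$. The rank $r$ is the main design choice, and it is usually treated as a budget that can be spent to buy accuracy.

Rushka and Klabjan (2026) made this trade-off explicit through gradient flow (GF). For a trace-squared loss, every rank reaches zero loss, and a bound on the distance to full fine-tuning decays like $r^{-1/2}$. For the Frobenius loss under spectral initialization, the final loss is the Eckart–Young–Mirsky optimum. They point out that each new objective requires a new calculation, which raises the question of what survives for a general loss. One might hope that the final loss at least decreases with $r$, or is controlled by the spectrum of the full update. We show that neither is true, even for convex quadratics. Every conceivable curve occurs.

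### 1.1 Related Work

#### 1.1.1 Rank and the Loss Landscape

Sufficient rank removes spurious local minima. Ha et al. (2020), building on Liu and Barber (2020), show that second-order critical points of rank about $\kappa^2k$ are as good as every rank-$k$ matrix. Zhang (2021, 2022) proves that the quadratic dependence on $\kappa$ is sharp for the existence of spurious points. Versions for LoRA appear in Jang et al. (2024), Kim et al. (2025) and Zhang et al. (2026). Kim et al. also argue that zero initialization and weight decay steer training away from the spurious minima that remain.

Two negative results are closest to ours. McRae and Zhang (2026) show that raising the rank can create a spurious local minimum, and they observe non-monotone recovery numerically. Yalçın et al. (2022) give rank-one completion problems on which randomly initialized GF fails with high probability. We control which minimum is reached, and its exact value, at every rank of a single problem.

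#### 1.1.2 LoRA Gradient Flow

Xu et al. (2025) analyze LoRA GF for matrix factorization from small or spectral initializations. Xiong et al. (2024) show that excess rank can slow factorized gradient descent. The usual saddle-avoidance theorems (Lee et al., 2016) do not apply to LoRA, because $\{B=0\}$ has measure zero; see Kang et al. (2026, Remark 5.8). Our positive result therefore needs a transversality argument.

#### 1.1.3 Other Related Theoretical Work

The form of our main theorem is inspired by the prescribed convergence curves of Greenbaum et al. (1996) for GMRES and the prescribed generalization curves of Chen et al. (2021). Our proofs use variable projection (Golub and Pereyra, 1973), parallel sums (Anderson and Duffin, 1969), and the conserved imbalance of the factors (Du et al., 2018; Min et al., 2021). Subtracting a squared linear functional from a Frobenius norm is a device familiar from the counterexamples of Zhang (2021, 2022).

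### 1.2 Contributions

1. We characterize the rank–accuracy curves of LoRA on least-squares losses with a rank-one solution (Theorem 2.2). The final loss is below the initial loss and vanishes for $r\ge m$. There is no other constraint, however the initialization scale, the scaling factor and the two learning rates are tuned.

2. We prove that LoRA GF almost surely avoids strict saddles on strongly convex analytic losses, under an explicit condition on the initialization scale. This turns the landscape bound of Ha et al. into a guarantee for training (Theorem 2.4).

3. We show that the resulting threshold $\kappa^2$ is sharp up to a constant factor, and that below it every pattern of success and failure occurs with high probability (Theorem 2.5).

### 1.3 Notation

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $s_i(\cdot)$ for the $i$th largest singular value, and $\mathbf e_i$ for coordinate vectors. For a subspace $V\subseteq\mathbb R^m$, $\Pi_V$ is the orthogonal projector onto $V$, and $\mathbb W_V$ is the space of $n\times m$ matrices whose rows lie in $V$. The frozen weights are absorbed into the loss $f$, and $g(B,A):=f(BA)$. A critical point is *second-order* if its Hessian is positive semidefinite, and a *strict saddle* otherwise. The constant $C$ may change from line to line.

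## 2 Results

### 2.1 LoRA Gradient Flow and Its Row Space

With $W=BA$ and $G=\nabla f(W)$, LoRA GF is

$$\dot B=-GA^T,\qquad \dot A=-B^TG. \tag{1}$$

**Assumption 2.1 (Standard Initialization).** *At rank $r$ we start from $B(0)=0$ and $A(0)=A_0=\sigma\hat A_r$, where $\sigma>0$ and $\hat A_r\in\mathbb R^{r\times m}$ has independent standard Gaussian entries.*

The scale $\sigma$ accounts for the other hyperparameters. Suppose that $W=\gamma BA$ and that the factors have constant learning rates $\eta_B,\eta_A$. Then $\sqrt\gamma(\eta_A/\eta_B)^{1/4}B$ and $\sqrt\gamma(\eta_B/\eta_A)^{1/4}A$ solve (1) after a linear change of time. A statement for all $\sigma$ thus covers all such choices, including those that depend on $r$.

A *least-squares loss* has the form $f(W)=\frac12\sum_i(\langle M_i,W\rangle-y_i)^2$. This class contains both objectives of Rushka and Klabjan, as well as the squared loss of any linearized network. When $\min f=0<f(0)$, we define the rank–accuracy curve by

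$$\mathcal L_r(\sigma):=\lim_{t\to\infty}\frac{f(W(t))}{f(0)} .$$

The flow (1) satisfies the conservation law

$$AA^T=A_0A_0^T+B^TB. \tag{2}$$

Two constraints on the curve hold almost surely. First, $\mathcal L_r<1$, because $\nabla f(0)A_0^T\neq0$. Second, $\mathcal L_r=0$ for $r\ge m$. Indeed, (2) then gives $-\dot f\ge s_m(A_0)^2\|G\|^2$, and for least squares $\|G\|^2$ is at least a positive multiple of $f$.

For $r<m$, (2) shows that $A(t)$ keeps rank $r$. Its row space $V(t)$ therefore moves continuously in the Grassmannian. Define the *projected loss* and the *lag* by

$$\phi(V):=\min_{W\in\mathbb W_V}f(W),\qquad D(t):=f(W(t))-\phi(V(t))\ge0 .$$

The row space can never cross a ridge of $\phi$ that is higher than the current loss.

### 2.2 Least-Squares Objectives

We design $\phi$ so that each rank has its own well, of a depth that we choose. Split $W$ into row blocks $S,U_0,\dots,U_{m-1}$. Here $S$ is $m\times m$, and $U_j$ has $d_j:=\max(j,1)$ rows. Write $U_j=[P_j,\ N_j]$ with $P_j$ square, and set $w_j:=\operatorname{Tr}P_j$. Let $\bar U_j$ be $U_j$ padded below with zeros to size $m\times m$. Let $E$ denote a matrix, of the size required by context, whose only nonzero entry is a $1$ in the upper right corner. Define

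$$Q_j(U_j):=\|P_j\|^2-\frac{w_j^2}{d_j}+\eta^{\,j}\|N_j-a_jP_jE\|^2, \tag{3}$$

$$f(W):=\frac12(1-c\operatorname{Tr}S)^2+\frac12\Big\|S-\frac\delta c\sum_j\bar U_j\Big\|^2+\frac12\sum_j\Big(Q_j(U_j)+\delta^2\rho_jw_j^2\Big). \tag{4}$$

The parameters $a_j,c,\eta,\delta>0$ and $\rho_j\ge0$ are chosen in Appendix B.

The form $Q_j$ is positive semidefinite, with kernel spanned by $[I,\ a_jE]$. For small $\delta$, block $j$ can reduce the loss appreciably only if $V$ nearly contains the row space $T_j$ of this matrix. A rank-$r$ adapter is too small to use the blocks $j>r$. Among the others, the weights $\eta^j$ make block $r$ attract from the greatest distance. The shifts $a_j$ place the wells of the blocks $j<r$ behind a ridge, and $\rho_r$ sets the depth of well $r$.

The trace-squared term handles the initialization scale. As in the solution of Rushka and Klabjan, it amplifies $A_0$ without turning its row space. We show that the flow therefore drops below the ridge while $V(t)$ is still close to $V(0)$, uniformly in $\sigma$. This yields our main result.

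**Theorem 2.2 (Any Curve Is Possible).** *Let $m\ge2$, $\varepsilon\in(0,1)$ and $\ell_1,\dots,\ell_{m-1}\in[0,1)$, and put $n=m+1+m(m-1)/2$. There is a least-squares loss $f$ on $\mathbb R^{n\times m}$, vanishing at a rank-one matrix, with the following property. Under Assumption 2.1, with probability at least $1-\varepsilon$,*

$$\mathcal L_r(\sigma)=\ell_r\qquad\text{for all } r\in\{1,\dots,m-1\}\text{ and all }\sigma>0 .$$

*If $\ell_2,\dots,\ell_{m-1}$ are positive, then $f$ is strongly convex, so the rank-one matrix is its only minimizer.*

The proof is given in Appendices A–C. Remark C.2 extends the conclusion to gradient descent with small steps.

For example, there is a strongly convex quadratic that rank-one LoRA solves exactly, while every rank from $2$ to $m-1$ retains $99\%$ of the initial loss. There is a least-squares problem that LoRA solves, below rank $m$, exactly at the prime ranks. In general, the final losses at all other ranks place no restriction on the final loss at a rank $r<m$ that has not been tried.

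### 2.3 Objectives with Bounded Condition Number

The loss (4) is ill-conditioned. We now ask how much order a bound on the condition number restores.

**Assumption 2.3 (Conditioning).** *The loss $f$ is real-analytic and satisfies $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$. We write $\kappa=L/\mu$ and denote the minimizer by $\Delta$.*

To use the landscape, we must show that trajectories from the null set $\{B=0\}$ avoid strict saddles. Let $(\beta,\alpha)$ be an infinitesimal perturbation of $(B,A)$. In the derivative of $\|\alpha\|^2-\|\beta\|^2$ along (1), the indefinite part of the Hessian of $g$ cancels. If $\Delta$ is small relative to $A_0$, the cone $\|\beta\|<\|\alpha\|$ is therefore invariant. This cone contains the directions in which the initialization is random, and also every unstable eigenvector. We obtain the following law.

**Theorem 2.4 (Rank–Accuracy Law under Conditioning).** *Let $f$ satisfy Assumption 2.3 and let $r\le m$. For almost every $A_0$ with $s_r(A_0)^2>2\kappa\|\Delta\|$, the flow (1) started at $(0,A_0)$ converges to a second-order critical point of $g$, and*

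$$\lim_{t\to\infty}f(W(t))\le\min_{\operatorname{rank}W'\le k}f(W')\qquad\text{whenever } r\ge(1+\kappa^2)k .$$

The proof is in Appendix D. In particular, every rank $r\ge1+\kappa^2$ recovers a rank-one minimizer in this regime.

For the converse, we build a loss with condition number $O(\sqrt R)$ that traps all ranks up to $R$. The trap has a flat floor with one exit. We then add weak trace-squared terms, whose response depends on $r$. They tilt the floor toward the exit at the chosen ranks and away from it at the others.

**Theorem 2.5 (Any Pattern below the Threshold).** *There is an absolute constant $C$ with the following property. Let $R\ge100$ be an integer, $\mathcal S\subseteq\{1,\dots,R\}$ and $\sigma_0>0$. There is a strongly convex least-squares loss with $\kappa\le C\sqrt R$, in dimensions polynomial in $R$, that vanishes at a rank-one matrix and satisfies the following. For each $\sigma\ge\sigma_0$ and $r\le R$, under Assumption 2.1 and with probability at least $1-3e^{-R}$,*

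$$\mathcal L_r(\sigma)=0\ \text{ if } r\in\mathcal S,\qquad \mathcal L_r(\sigma)\ge\tfrac12\ \text{ if } r\notin\mathcal S .$$

The proof is in Appendix E.

## 3 Conclusion

We have determined all rank–accuracy curves of LoRA GF on least-squares losses with a rank-one solution. Convexity, zero initialization and tuning of the scale do not, even together, make additional rank helpful. A general law does exist in terms of the condition number. For small updates it takes effect at rank of order $\kappa^2$, and below that order the set of successful ranks is arbitrary.

These results have limits. The constructions are worst-case, use tall matrices, and say nothing about how often such losses arise from data. In Theorem 2.2 we obtain uniqueness of the minimizer only when $\ell_2,\dots,\ell_{m-1}>0$. Theorems 2.4 and 2.5 concern updates that are small relative to the initialization, and we do not quantify how small in Theorem 2.5.

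It remains open which curves are possible with weight decay or adaptive optimizers, and which are possible for square weight matrices.

## A Reduction of LoRA Gradient Flow to Row Spaces

All our losses are bounded below. Hence $\int(\|\dot A\|^2+\|\dot B\|^2)\,dt<\infty$, and (1) has a solution for all $t\ge0$. Throughout, $B(0)=0$, $\lambda:=s_r(A_0)^2>0$ and $\Pi:=\Pi_{V(t)}$.

**Lemma A.1 (Basic Estimates).** *Along (1),*

$$s_r(A)^2\ge\max\big(\lambda,s_r(W)\big),\qquad \|B\|\le\frac{\|W\|}{\sqrt\lambda},\qquad \|\dot\Pi\|\le\frac{2\|\dot A\|}{s_r(A)} .$$

*Whenever $f$ is $\mu$-strongly convex on $\mathbb W_{V(t)}$,*

$$-\dot f\ge2\mu\,s_r(A)^2D,\qquad -\dot f\ge s_r(A)^2\sqrt{2\mu D}\;\|\dot\Pi\| . \tag{5}$$

*Proof.* By (2), $AA^T\succeq\lambda I$ and $W^TW=A^TB^TBA\preceq(A^TA)^2$. These give the first two bounds. The third holds because $\dot\Pi$ is the sum of $A^+\dot A(I-\Pi)$ and its transpose, where $A^+$ is the pseudoinverse.

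The gradient of $f$ on $\mathbb W_V$ is $G\Pi$. Therefore $\|\dot B\|\ge s_r(A)\|G\Pi\|\ge s_r(A)\sqrt{2\mu D}$. Now use $-\dot f=\|\dot A\|^2+\|\dot B\|^2\ge\max\big(\|\dot B\|^2,\,2\|\dot A\|\|\dot B\|\big)$. ∎

**Lemma A.2 (Trapping).** *Let $f$ be a least-squares loss. Let $\mathcal B$ be a compact set of $r$-dimensional subspaces such that $f$ is strongly convex on $\mathbb W_V$ for every $V\in\mathcal B$.*

*(a) If $(B,A)$ is a critical point of $g$ and the row space $V$ of $A$ lies in $\mathcal B$, then $f(BA)=\phi(V)$ and $V$ is a critical point of $\phi$. If $(B,A)$ is second-order, so is $V$.*

*(b) If $V(t_1)\in\mathcal B$ and $f(W(t_1))<\min_{\partial\mathcal B}\phi$, then $\lim_tf(W(t))$ is the value of $\phi$ at a critical point in $\mathcal B$.*

*Proof.* (a) For $A'$ near $A$, the function $g(\cdot,A')$ has a unique minimizer $B(A')$, which is smooth in $A'$. The value of $\phi$ at the row space of $A'$ is $g(B(A'),A')$. Since $\nabla_Bg=0$, we have $B=B(A)$. The claims follow from the chain rule.

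(b) For $t\ge t_1$ we have $\phi(V(t))\le f(W(t_1))$, so $V(t)$ never meets $\partial\mathcal B$. Strong convexity is uniform over $\mathcal B$, so $W(t)$ is bounded. By Lemma A.1 and (2), both factors are bounded. Some accumulation point is then critical for $g$, and its factor $A$ has rank $r$ by (2). Apply (a). ∎

**Lemma A.3 (Parallel Formula).** *Suppose that $2f=(1-\sum_jl_j(W_j))^2+\sum_jH_j(W_j)$, where the $W_j$ are row blocks, the $l_j$ are linear, and the $H_j$ are positive semidefinite quadratic forms. Then*

$$\phi(V)=\frac1{2(1+\Gamma(V))},\qquad \Gamma=\sum_j\Gamma_j,\qquad \Gamma_j(V)=\sup\frac{l_j(W_j)^2}{H_j(W_j)}\in[0,\infty],$$

*where the supremum is over blocks with rows in $V$ and $0/0:=0$.*

*Proof.* If $0<\Gamma_j<\infty$, the least value of $H_j$ subject to $l_j=x_j$ is $x_j^2/\Gamma_j$. By Cauchy–Schwarz, the minimum of $(1-\sum x_j)^2+\sum x_j^2/\Gamma_j$ is $1/(1+\Gamma)$. Blocks with $\Gamma_j=0$ are set to zero, and a block with $\Gamma_j=\infty$ gives zero loss. ∎

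## B Landscape of the Least-Squares Objective

### B.1 Choice of Parameters

Write $\hat A_r=[A',A'']$ with $A'$ square. For each $r\le m-1$, choose a compact set $\mathcal A_r$ of matrices with $A'$ invertible such that $\mathbb P(\hat A_r\in\mathcal A_r)\ge1-\varepsilon/m$. Choose $b>0$ with $\|A'^{-1}A''\|\le b/2$ on all these sets, and put

$$a_j:=4^{m-j}b .$$

Choose $c>0$ with $mc^2\le\frac12$ and $\ell_r(1+mc^2)<1$ for all $r$. The weights $\rho_j$ are restricted as follows.

- If $\ell_r=0$, then $\rho_r=0$.
- If $\ell_r>0$, then $1/\rho_r\in[\nu_r/2,\nu_r]$, where $\nu_r:=1/\ell_r-1-rc^2>0$.
- If $\ell_1>0$, then $\rho_0=0$. Otherwise $\rho_0=1$.

All estimates below are uniform over these $\rho$. We fix $\eta\in(0,1]$ first, then $\delta$, and finally $\rho$.

The substitution $S'=S-(\delta/c)\sum_j\bar U_j$ preserves each $\mathbb W_V$ and turns (4) into

$$2f=\Big(1-c\operatorname{Tr}S'-\delta\sum_jw_j\Big)^2+\|S'\|^2+\sum_j\big(Q_j+\delta^2\rho_jw_j^2\big). \tag{6}$$

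Let $j\in\{0,1\}$ be the index with $\rho_j=0$. Setting $U_j=\delta^{-1}[1,\ a_jE]$, $S'=0$ and all other $U_i=0$ gives a rank-one matrix with $f=0$.

The quadratic part of (6) vanishes only if $S'=0$, each $U_j$ is a multiple of $[I,\ a_jE]$, each $\rho_jw_j=0$, and $\sum_jw_j=0$. If $\ell_2,\dots,\ell_{m-1}>0$, exactly one $\rho_j$ is zero, and these conditions force $W=0$. In that case $f$ is strongly convex.

### B.2 The Well at Rank $r$

We identify $X\in\mathbb R^{r\times(m-r)}$ with the row space $V_X$ of $[I_r,\ X]$. Put $Y:=X-a_rE$ and

$$\mathcal N_r:=\{\|X\|\le3b/4\}\ \subset\ \mathcal B_r:=\{\|Y\|\le a_r+b\}.$$

On $\mathcal N_r$ we have $3b\le\|Y\|\le a_r+3b/4$.

For $X\in\mathcal B_r$, the space $V_X$ contains no $T_j$ with $j\ne r$. For $j>r$ this follows from the dimensions. For $j<r$, containment would force the upper right entry of $X$ to equal $a_j\ge4a_r$, whereas that entry is at most $2a_r+b$. By the description of the kernel in Section B.1, $f$ is therefore strongly convex on $\mathbb W_{V_X}$, and Lemma A.2 applies to $\mathcal B_r$.

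Let $q_j(X)$ be the minimum of $Q_j(U_j)$ over blocks with rows in $V_X$ and $w_j=1$. Lemma A.3 and (6) give

$$\phi=\frac1{2(1+rc^2+\delta^2\Psi)},\qquad \Psi=\frac1{q_r+\delta^2\rho_r}+F,\qquad F=\sum_{j\ne r}\frac1{q_j+\delta^2\rho_j}. \tag{7}$$

**Lemma B.1 (Block $r$ Dominates).** *For small $\eta$, the following hold on $\mathcal B_r$, with $C$ independent of $\eta,\delta,\rho$:*

$$\|F\|_{C^2}\le C\eta^{1-r},\qquad C^{-1}\eta^rI\preceq\nabla^2q_r\preceq C\eta^rI .$$

*Moreover, $q_r$ and $\nabla q_r$ vanish at $Y=0$, and $\eta^{-r}q_r\to\|Y\|^2/r^2$ uniformly as $\eta\to0$.*

*Proof.* First let $j>r$. Then $U_j=Z[I,\ X]$ for some $Z\in\mathbb R^{j\times r}$. The form $Q_j+w_j^2/j$ is at least $\|P_j\|^2\ge\|Z\|^2$, so it is positive definite in $Z$, even at $\eta=0$. Its minimum subject to $w_j=1$ is therefore smooth in $(X,\eta)\in\mathcal B_r\times[0,1]$. Since $P_j$ has rank at most $r$, we have $\|P_j\|^2\ge w_j^2/r$, and so $q_j\ge1/r-1/j>0$. These terms of $F$ are bounded in $C^2$.

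Now let $j\le r$. Let $X_1$ consist of the first $d_j$ rows of $X$ and $X_2$ of the remaining rows, and put $Y_j=X_1-a_jE$. A block with rows in $V_X$ has $N_j=[Z,\ P_jX_1+ZX_2]$, with $P_j$ and $Z$ arbitrary. Thus

$$\min_Z\|N_j-a_jP_jE\|^2=\min_Z\big(\|Z\|^2+\|P_jY_j+ZX_2\|^2\big)=\operatorname{Tr}(P_j\Theta_jP_j^T),$$

where $\Theta_j=Y_j(I+X_2^TX_2)^{-1}Y_j^T$. Minimizing over $P_j$ with trace one gives

$$q_j=\frac1{\operatorname{Tr}\big[(I+\eta^j\Theta_j)^{-1}\big]}-\frac1{d_j}.$$

Hence $\eta^{-j}q_j$ extends to a smooth function of $(X,\eta^j)\in\mathcal B_r\times[0,1]$, with value $\operatorname{Tr}\Theta_j/d_j^2$ at $\eta^j=0$.

For $j<r$ we have $Y_j\neq0$ on $\mathcal B_r$, so this function is positive. The $j$th term of $F$ therefore has $C^2$ norm at most $C\eta^{-j}\le C\eta^{1-r}$. For $j=r$ we have $\Theta_r=YY^T$. Then $q_r$ vanishes to second order at $Y=0$, and $\eta^{-r}q_r\to\|Y\|^2/r^2$ in $C^2$. ∎

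Lemma B.1 gives $q_r\le C\eta^r\|Y\|^2$ and $\|\nabla q_r\|\ge C^{-1}\eta^r\|Y\|$. Hence $\|\nabla q_r\|/q_r^2\ge C^{-1}\eta^{-r}$ wherever $Y\ne0$. Also, $\|Y\|$ is larger by at least $b/4$ on $\partial\mathcal B_r$ than on $\mathcal N_r$, so $1/q_r$ is smaller there by at least $C^{-1}\eta^{-r}$. We can therefore fix $\eta$ so small that, for all $r$, $\delta$ and $\rho$,

$$\frac{\|\nabla q_r\|}{4q_r^2}>\|\nabla F\|\ \text{ on }\mathcal B_r\setminus\{Y=0\},\qquad \min_{\mathcal N_r}\frac1{q_r}\ge\max_{\partial\mathcal B_r}\Big(\frac1{q_r}+F\Big)+2. \tag{8}$$

From now on, constants may depend on $\eta$.

**Lemma B.2 (One Critical Point, of Prescribed Value).** *For every sufficiently small $\delta$, the weights $\rho$ can be chosen so that, for all $r\le m-1$:*

*(a) $\min_{\partial\mathcal B_r}\phi\ge\max_{\mathcal N_r}\phi+\delta^2/8$;*

*(b) $\phi$ has exactly one critical point in $\mathcal B_r$, and its value there is $\ell_r/2$.*

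*Proof.* (a) On $\mathcal N_r\cup\partial\mathcal B_r$ the function $q_r$ is bounded away from zero. For small $\delta$ we thus have $1+rc^2+\delta^2\Psi\le2$ on this set. By (8), we also have $\min_{\mathcal N_r}\Psi\ge\max_{\partial\mathcal B_r}\Psi+1$. Now use (7).

(b) By (a), the minimum of $\phi$ over $\mathcal B_r$ is attained at an interior critical point. By the first inequality in (8), no point with $Y\ne0$ and $q_r\ge\delta^2\rho_r$ is critical. If $\rho_r=0$, the only critical point is therefore $Y=0$, where $\phi=0$.

Suppose that $\rho_r>0$. Every critical point has $q_r<\delta^2\rho_r$, and hence $\|\nabla q_r\|\le4\delta^4\rho_r^2\|\nabla F\|$. So all critical points lie in a ball $\|Y\|\le C\delta^4$. On this ball, for small $\delta$,

$$\nabla^2\Psi=-\frac{\nabla^2q_r}{(q_r+\delta^2\rho_r)^2}+\frac{2\nabla q_r\nabla q_r^T}{(q_r+\delta^2\rho_r)^3}+\nabla^2F\preceq\big(-C^{-1}\delta^{-4}+C\delta^2+C\big)I\prec0 .$$

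The critical point is thus unique.

It remains to set its value. By (7),

$$\max_{\mathcal B_r}\delta^2\Psi=1/\rho_r+\theta_r(\rho),\qquad 0\le\theta_r\le C\delta^2,$$

and $\theta_r$ is continuous in $\rho$. Consider the map $(1/\rho_r)_r\mapsto(\nu_r-\theta_r(\rho))_r$, indexed by the ranks with $\ell_r>0$. For small $\delta$ it sends $\prod_r[\nu_r/2,\nu_r]$ into itself, so it has a fixed point by Brouwer's theorem. At that point the critical value is $1/(2(1+rc^2+\nu_r))=\ell_r/2$. ∎

## C Learning Dynamics for the Least-Squares Objective

**Lemma C.1 (Entrance, Uniformly in the Scale).** *For sufficiently small $\delta$, the following holds for all admissible $\rho$, all $r\le m-1$, all $\hat A_r\in\mathcal A_r$ and all $\sigma>0$. There is a time $t_1$ with $V(t_1)\in\mathcal N_r$ and $D(t_1)\le\delta^3$.*

*Proof.* All constants, and all $o(1)$ terms as $\delta\to0$, are uniform in $\rho$, $\hat A_r$ and $\sigma$.

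Write $f_\delta$ for (4). Then $\nabla f_\delta(W)=-M+\mathcal H_\delta W$, where $M$ has $S$-block $cI$ and all other blocks zero, and the linear operators $\mathcal H_\delta$ satisfy $\mathcal H_\delta-\mathcal H_0=O(\delta)$.

No $V\in\mathcal N_r$ contains any $T_j$. So $f_0$, and $f_\delta$ for small $\delta$, are $\mu$-strongly convex on these spaces $\mathbb W_V$ for one fixed $\mu>0$. The minimizer of $f_0$ on $\mathbb W_V$ has $S=c\Pi_V/(1+rc^2)$ and all $U_j=0$. Its value is $\phi_0:=1/(2(1+rc^2))$. By (7),

$$\phi_0-C\delta^2\le\phi\le\phi_0\quad\text{on }\mathcal N_r. \tag{9}$$

*Step 1: the flow for $\delta=0$.* Take a thin singular value decomposition $\hat A_r=O_1\operatorname{diag}(\xi_i)O_2^T$. By compactness, $C^{-1}\le\xi_i\le C$. The solution $(\bar B,\bar A)$ for $f_0$ has $\bar A=O_1\operatorname{diag}(x_i)O_2^T$. The $S$-block of $\bar B$ is $O_2\operatorname{diag}(y_i)O_1^T$, and its other blocks vanish. With $p_i=x_iy_i$ and $\tau=1-c\sum_ip_i$, equation (1) becomes

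$$\dot x_i=(c\tau-p_i)y_i,\qquad \dot y_i=(c\tau-p_i)x_i,\qquad x_i^2-y_i^2=\sigma^2\xi_i^2 .$$

In particular, the row space of $\bar A$ is constant. We have $\dot p_i=(x_i^2+y_i^2)(c\tau-p_i)$. On the box $p\in[0,c]^r$ we have $\tau\in[\frac12,1]$, so this box is invariant, and $0\le y_i<x_i$.

Put $u=\sigma e^{ct}$, $T=\max(0,c^{-1}\log(1/\sigma))$ and $\bar\sigma=\max(\sigma,1)$. Suppose that $\sigma<1$, so that $u(T)=1$ and $\int_0^Tu^2\,dt\le1/(2c)$. The logarithmic derivative of $x_i+y_i$ is $c\tau-p_i\le c$, which gives $x_i+y_i\le\xi_iu$. This in turn gives $c\tau-p_i\ge c-Cu^2$, and integrating yields $x_i(T)\ge C^{-1}$.

If $x_i^2<c/2$, then $p_i<c/2$ and $\dot x_i\ge0$. So $x_i\ge C^{-1}$ for all $t\ge T$. We also have $\sigma^2\xi_i^2\le x_i^2\le\sigma^2\xi_i^2+c$. Thus, for every $\sigma>0$,

$$C^{-1}\bar\sigma\le x_i\le C\bar\sigma,\qquad y_i\le C/\bar\sigma\qquad(t\ge T). \tag{10}$$

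*Step 2: comparison.* Let $e$ be the distance between $(B,A)$ and $(\bar B,\bar A)$. The two vector fields have the same linear part $(B,A)\mapsto(MA^T,B^TM)$, which has operator norm $c$. Their remaining parts are cubic, with coefficients differing by $O(\delta)$. On $[0,T]$, as long as $e\le u$,

$$\dot e\le(c+Cu^2)e+C\delta u^3,\qquad\text{that is,}\qquad \frac{d}{dt}\frac eu\le Cu^2\Big(\frac eu+\delta\Big).$$

Grönwall's inequality gives $e\le C\delta u$ on $[0,T]$. Hence $e(T)\le C\delta$ if $\sigma<1$, while $e(T)=0$ if $\sigma\ge1$.

After time $T$, use the variables $\tilde B=\bar\sigma B$ and $\tilde A=A/\bar\sigma$ and the time $s=\bar\sigma^2(t-T)$. The flow becomes

$$\tilde B'=-G\tilde A^T,\qquad \tilde A'=-\bar\sigma^{-4}\tilde B^TG .$$

These vector fields are Lipschitz on bounded sets, uniformly in $\sigma$. By (10), the rescaled reference solution is bounded, and its factor $\tilde A$ has $s_r\ge C^{-1}$. The rescaled distance is therefore at most $C\delta e^{Cs}$, as long as this quantity is below one.

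By (5) and (10), the reference solution satisfies $f_0-\phi_0\le Ce^{-s/C}$. Let $t_0$ correspond to $s=\sqrt{\log(1/\delta)}$. Then

$$\|\Pi(t_0)-\Pi(0)\|=o(1),\qquad f(W(t_0))=\phi_0+o(1).$$

*Step 3: the lag vanishes before the row space moves.* The coordinate of $V(0)$ has norm at most $b/2$, so $V(t_0)$ is at distance at least $C^{-1}$ from $\partial\mathcal N_r$. Let $t_1$ be the first time $t\ge t_0$ at which $D\le\delta^3$ or $V\in\partial\mathcal N_r$. It is finite by the first inequality in (5).

On $[t_0,t_1)$, (9) gives $D=o(1)$. So $W$ is within $o(1)$ of the minimizer of $f_0$ on $\mathbb W_V$, and Lemma A.1 gives $s_r(A)^2\ge s_r(W)\ge c/2$. By (9), we also have $D\ge\max(f-\phi_0,\delta^3)$. The second inequality in (5) now yields

$$\int_{t_0}^{t_1}\|\dot\Pi\|\,dt\le C\int_{\phi_0-C\delta^2}^{\phi_0+o(1)}\frac{dv}{\sqrt{\max(v-\phi_0,\ \delta^3)}}\le C\sqrt\delta+o(1).$$

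For small $\delta$, the row space cannot have reached $\partial\mathcal N_r$. Hence $D(t_1)\le\delta^3$. ∎

**Proof of Theorem 2.2.** Take $\delta<1/8$ small enough for Lemmas B.2 and C.1, and take $\rho$ from Lemma B.2. With probability at least $1-\varepsilon$, we have $\hat A_r\in\mathcal A_r$ for every $r$. On this event, for every $r$ and $\sigma$,

$$f(W(t_1))\le\max_{\mathcal N_r}\phi+\delta^3<\min_{\partial\mathcal B_r}\phi .$$

By Lemmas A.2(b) and B.2(b), the loss converges to $\ell_r/2=\ell_rf(0)$. The claims about minimizers were proved in Section B.1. ∎

**Remark C.2 (Gradient Descent).** On the same event, for each $\sigma$, simultaneous gradient descent with a sufficiently small step $h$ has the same final losses.

To see this, let $\mathcal K$ be the compact set of pairs with row space in $\mathcal B_r$, loss at most $f(0)$, and $\|AA^T-B^TB-A_0A_0^T\|\le\lambda/2$. Euler's method converges on $[0,t_1]$. So some iterate lies in $\mathcal K$, has loss below $\min_{\partial\mathcal B_r}\phi$, and satisfies the last bound with $\lambda/4$.

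For small $h$, along a step that starts in $\mathcal K$, the matrix $A$ keeps full rank and the loss does not increase. The step lowers the loss by at least $h\|\nabla g\|^2/2$. It changes $AA^T-B^TB$ by at most $h^2\|\nabla g\|^2$, and these changes sum to at most $2hf(0)\le\lambda/4$. The iterates therefore stay in $\mathcal K$ and accumulate at a critical point. Lemmas A.2(a) and B.2(b) give its loss.

## D Proof of Theorem 2.4

We use two classical results. First, a bounded gradient trajectory of a real-analytic function converges (Łojasiewicz, 1984). Second, a critical point $z$ has a neighborhood $\mathcal U$ with the following property: every point whose forward orbit stays in $\mathcal U$ lies on a $C^1$ manifold that is tangent at $z$ to the span of the Hessian eigenvectors with nonnegative eigenvalues (Shub, 1987, Theorem III.7, applied to the time-one map).

*Step 1: convergence.* Since $f(W)\le f(0)$, we have $\|W-\Delta\|\le\sqrt\kappa\|\Delta\|$, and so $\|W\|\le2\sqrt\kappa\|\Delta\|$. Lemma A.1 and the hypothesis $\lambda>2\kappa\|\Delta\|$ give

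$$L\|B\|^2\le\frac{4L\kappa\|\Delta\|^2}\lambda<\mu\lambda\le\mu\,s_r(A)^2. \tag{11}$$

By (2), the trajectory is bounded. It therefore converges to a critical point, which also satisfies (11).

*Step 2: an invariant cone.* Let $\xi=(\beta,\alpha)$ and $\xi^*=(-\beta,\alpha)$. The mixed terms cancel by symmetry of the Hessian, so

$$-\nabla^2g[\xi,\xi^*]=\nabla^2f[\beta A,\beta A]-\nabla^2f[B\alpha,B\alpha]\ge\mu\,s_r(A)^2\|\beta\|^2-L\|B\|^2\|\alpha\|^2. \tag{12}$$

Let $\xi(t)$ solve the linearized flow $\dot\xi=-\nabla^2g\,\xi$ with $\xi(0)=(0,\alpha_0)$ and $\alpha_0\neq0$. By (11) and (12), the quantity $q=\|\alpha\|^2-\|\beta\|^2$ satisfies $\dot q\ge-2\mu\lambda q$. Hence $\|\beta(t)\|<\|\alpha(t)\|$ for all $t$. In particular, the linear map $\alpha_0\mapsto\alpha(t)$ is injective, and therefore onto.

*Step 3: saddle avoidance.* Let $z$ be a strict saddle with $L\|B\|^2<\mu s_r(A)^2$, and let $\xi$ be a Hessian eigenvector with eigenvalue $-\gamma<0$. The left side of (12) then equals $\gamma(\|\alpha\|^2-\|\beta\|^2)$. If $\|\beta\|\ge\|\alpha\|$, the left side is nonpositive and the right side is positive. So $\|\beta\|<\|\alpha\|$.

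Write the manifold above as a graph over its tangent space and take the component along $\xi$. This gives a $C^1$ function $h$ with $\nabla h(z)=\xi$ that vanishes at every point whose forward orbit stays in $\mathcal U$. Shrink $\mathcal U$ so that $\|\nabla_Bh\|<\|\nabla_Ah\|$ on it.

Fix an integer $t$. Consider the function $A_0\mapsto h(B(t),A(t))$ on the open set where $\lambda>2\kappa\|\Delta\|$ and $(B(t),A(t))\in\mathcal U$. By Step 2, we can choose $\alpha_0$ with $\alpha(t)=\nabla_Ah$. The derivative in this direction is

$$\|\nabla_Ah\|^2+\langle\nabla_Bh,\beta(t)\rangle>0 .$$

The zero set of this function therefore has measure zero. Countably many neighborhoods $\mathcal U$ cover all such saddles, and a trajectory converging to one of these saddles eventually stays in one of the neighborhoods. So for almost every $A_0$ the limit is second-order.

*Step 4: the loss at the limit.* This step is essentially due to Ha et al. (2020) and Liu and Barber (2020); we include it for completeness. At the limit, $GA^T=0$ and $B^TG=0$. If $G=0$, then $W=\Delta$ and we are done.

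Otherwise, change basis in $\mathbb R^r$ so that $AA^T=I$. This linear change of the factors preserves $g$. Let $s=s_1(G)$, and let $\mathbf u,\mathbf v$ be unit singular vectors with $G\mathbf v=-s\mathbf u$. Then $A\mathbf v=0$ and $B^T\mathbf u=0$. Choose a unit vector $\mathbf x$ with $\|B\mathbf x\|=s_r(W)$. In the direction $\beta=(s/L)\mathbf u\mathbf x^T$, $\alpha=\mathbf x\mathbf v^T$, the Hessian of $g$ is at most

$$2\langle G,\beta\alpha\rangle+L\|\beta A+B\alpha\|^2=Ls_r(W)^2-s^2/L .$$

Hence $s\le Ls_r(W)$.

Now let $\operatorname{rank}W'\le k$ and put $y=\|W'(I-\Pi)\|$. Since $G\Pi=0$, we have $\langle G,W'-W\rangle\ge-L\sqrt k\,s_r(W)\,y$. By the Eckart–Young–Mirsky theorem,

$$\|W'-W\|^2=y^2+\|W'\Pi-W\|^2\ge y^2+(r-k)s_r(W)^2\ge2\sqrt{r-k}\,s_r(W)\,y .$$

Strong convexity gives $f(W')-f(W)\ge(\mu\sqrt{r-k}-L\sqrt k)\,s_r(W)\,y\ge0$. ∎

## E Proof of Theorem 2.5

Replacing $f(W)$ by $f(W/a)$ with $a>0$ preserves $\kappa$ and replaces $\mathcal L_r(\sigma)$ by $\mathcal L_r(\sigma/\sqrt a)$. It therefore suffices to prove the theorem for some $\sigma_0$.

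### E.1 The Objective

Put $K=9\sqrt R$ and $m=\lceil16RK\rceil$. Let $W$ consist of one row $\mathbf p$ and $m\times m$ blocks $S,U_1,\dots,U_R$. For numbers $\alpha_j\in(-1,1)$, define

$$d=\operatorname{Tr}S-S_{11},\qquad w_j=\operatorname{Tr}U_j+\big(\sqrt{1+\alpha_j}-1\big)(U_j)_{22},$$

$$H=p_2^2+K\sum_{i\ge3}p_i^2+\|S\|^2+(K-1)\|S\mathbf e_1\|^2+\frac{d^2}R+\sum_{j=1}^R\Big(\|U_j\|^2+\frac{w_j^2}{m+j}\Big),$$

$$2f=\Big(1-p_1-\frac d{\sqrt R}-\delta\sum_jw_j\Big)^2+H,\qquad 0<\delta^2\le\frac1{2mR}.$$

The loss vanishes when $\mathbf p=\mathbf e_1$ and all other blocks are zero.

To bound $\kappa$, let $H'$ be the quadratic part of $2f$. Both $|d|/\sqrt R$ and $\delta|\sum_jw_j|$ are at most $\sqrt H$, so $|p_1|\le3\sqrt{H'}$. Also $\|W\|^2\le p_1^2+H$, and hence $\|W\|^2\le10H'$. In the other direction, $d^2\le m\|S\|^2$ and $w_j^2\le(m+1)\|U_j\|^2$. These give $H\le18K\|W\|^2$ and $H'\le3p_1^2+7H\le130K\|W\|^2$. Thus $\kappa\le1300K=O(\sqrt R)$.

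Let $\dim V=r\le R$, and denote the upper left $2\times2$ block of $\Pi_V$ by

$$\Omega=\begin{pmatrix}z&v\\v&y\end{pmatrix}.$$

Lemma A.3 gives $\Gamma=\gamma+\psi_r(z)+h_r(y)$, with the following three terms.

*The row $\mathbf p$.* With $\nu=1-1/K$,

$$\gamma=\sup_{\mathbf p\in V}\frac{p_1^2}{p_2^2+K\sum_{i\ge3}p_i^2}=\frac{\omega}{K(1-\omega)},\qquad \omega:=\sup_{\mathbf p\in V}\frac{p_1^2}{\|\mathbf p\|^2-\nu p_2^2}=z+\frac{\nu v^2}{1-\nu y}. \tag{13}$$

The last equality is the Sherman–Morrison formula.

*The block $S$.* Stretching the first coordinate by $\sqrt K$ turns $\|S\|^2+(K-1)\|S\mathbf e_1\|^2$ into a Frobenius norm, leaves $d$ unchanged, and changes $z$ to $Kz/(1+(K-1)z)$. Hence

$$\psi_r(z)=\frac\zeta{\zeta+R},\qquad \zeta=r-\frac{Kz}{1+(K-1)z},\qquad \psi_r'(z)=-\frac{RK}{(\zeta+R)^2(1+(K-1)z)^2}.$$

Since $0\le\zeta\le R$,

$$|\psi_r'|\le\frac KR\le0.9\ \text{ on }[0,1],\qquad \psi_r'\le-\frac K{16R}\le-\frac5K\ \text{ on }[0,1/K]. \tag{14}$$

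*The blocks $U_j$.* Here $\sup w_j^2/\|U_j\|^2=r+\alpha_jy$, so

$$h_r(y)=\delta^2\sum_j\Big(\frac1{r+\alpha_jy}+\frac1{m+j}\Big)^{-1},\qquad h_r'(y)=\delta^2\sum_j\frac{\alpha_j(m+j)^2}{(m+j+r+\alpha_jy)^2}.$$

The matrix $[(m+j+r)^{-2}]_{r,j\le R}$ is the Gram matrix of the functions $e^{-ju}$ for the measure $ue^{-mu}\,du$ on $(0,\infty)$, so it is invertible. We can therefore choose $\alpha$ so that $h_r'(0)$ is positive for $r\in\mathcal S$ and negative for $r\notin\mathcal S$. After multiplying $\alpha$ by a small positive number, we have $|\alpha_j|<1$, and these signs hold on all of $[0,1]$. Finally, take $\delta$ so small that $h_r\le1/4$ and $|h_r'|\le1/20$.

### E.2 Ranks in $\mathcal S$

The hypothesis of Theorem 2.4 holds with probability tending to one as $\sigma\to\infty$. By that theorem and Lemma A.2(a), it suffices to show that every second-order critical point $V$ of $\phi$ contains $\mathbf e_1$. Suppose that $\mathbf e_1\notin V$. Then $\Gamma$ is smooth near $V$, with $\nabla\Gamma=0$ and $\nabla^2\Gamma\preceq0$ at $V$.

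Let $\bar V$ be the projection of $V$ onto $\mathbf e_1^\perp$. Write $\mathbf e_2=\cos\theta\,\mathbf u+\sin\theta\,\mathbf u'$, with unit vectors $\mathbf u\in\bar V$ and $\mathbf u'\perp\bar V+\mathbb R\mathbf e_1$. Then $\Pi_V\mathbf u\ne0$ and $\Pi_V\mathbf u'=0$.

Rotating $V$ in the plane of $\mathbf u$ and $\mathbf u'$ has the same effect on $\Omega$ as varying $\theta$. It fixes $z$, while $y$ and $v^2$ are proportional to $\cos^2\theta$, with a positive coefficient for $y$. By (13) and $h_r'>0$, $\Gamma$ has a positive derivative with respect to $\cos^2\theta$. The first- and second-order conditions therefore force $\cos^2\theta=1$. That is, $\mathbf e_2\in\bar V$.

Write $V=\{\mathbf x+\langle\mathbf a,\mathbf x\rangle\mathbf e_1:\mathbf x\in\bar V\}$, where $\mathbf a=\xi\mathbf e_2+\mathbf a'\in\bar V$ and $\mathbf a'\perp\mathbf e_2$. Then

$$\gamma=\xi^2+\frac{\|\mathbf a'\|^2}K,\qquad z=1-\frac1{1+\|\mathbf a\|^2},\qquad y=1-\frac{\xi^2}{1+\|\mathbf a\|^2}.$$

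Now vary $\xi$. The derivatives of $z$ and $y$ with respect to $\xi^2$ have absolute value at most one. By (14), $\partial\Gamma/\partial(\xi^2)\ge1-0.9-0.05>0$. This contradicts the first-order condition if $\xi\ne0$, and the second-order condition if $\xi=0$.

### E.3 Ranks outside $\mathcal S$

Let $J=\operatorname{diag}(1,1,0,\dots,0)$, and let $\partial$ denote the derivative at $s=0$ along $V_s=Ve^{sJ}$. The formula for $\dot\Pi$ in the proof of Lemma A.1 gives $\partial\Omega=2(\Omega-\Omega^2)$.

Suppose that $z+y\le1/K$. Then $\partial\Omega\succeq\Omega$, so $\partial z\ge z$ and $\partial y\ge y$. The first supremum in (13) shows that $\gamma(V_s)\le e^{2s}\gamma(V)$ for $s\ge0$, and that $\gamma\le z/(K(1-z-y))\le2z/K$. So $\partial\gamma\le4z/K$. Together with (14) and $h_r'<0$, this gives, for some $c_0>0$,

$$\partial\Gamma\le-\frac zK+h_r'(y)\,y\le-c_0(z+y),\qquad \Gamma\le\frac2{K^2}+\frac12+\frac14<1. \tag{15}$$

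Consider the event

$$\|\hat A_rJ\|^2\le7R,\qquad s_r(\hat A_r)^2\ge14RK .$$

It has probability at least $1-2e^{-R}$. This follows from $\mathbb P(\chi^2_k\ge k+2\sqrt{ku}+2u)\le e^{-u}$ (Laurent and Massart, 2000) and $\mathbb P(s_r(\hat A_r)\le\sqrt m-\sqrt r-\sqrt{2u})\le e^{-u}$ (Davidson and Szarek, 2001), taking $u=R$ and using $m\ge1440R$.

Fix $\hat A_r$ in this event and let $\sigma\to\infty$. Constants may now depend on $f$ and $\hat A_r$, but not on $\sigma$. Put $N=\|AJ\|^2$. Then

$$N(0)\le\frac\lambda{2K},\qquad \dot N=-2\langle G,WJ\rangle,\qquad \frac N{s_1(A)^2}\le z+y\le\frac N\lambda .$$

The matrices $W$ and $G$ are bounded, so $N<\lambda/K$ on $[0,1]$ for large $\sigma$. Lemma A.1 gives $\|B\|\le C/\sqrt\lambda$, and hence $\|\dot\Pi\|\le C/\lambda$ and $s_1(A)^2\le C\lambda$.

Since $\phi$ is smooth, (5) gives $\dot D\le-2\mu\lambda D+C/\lambda$. So $D\le C/\lambda^2$ for $t\ge1$. At these times, $W$ is within $C/\lambda$ of the minimizer $W_V$ of $f$ on $\mathbb W_V$.

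We have $\phi(V_s)\le f(W_Ve^{sJ})$, with equality at $s=0$. Hence $\partial\phi=\langle\nabla f(W_V),W_VJ\rangle$, and for $t\ge1$,

$$\dot N=-2\,\partial\phi+O(1/\lambda)=\frac{\partial\Gamma}{(1+\Gamma)^2}+O(1/\lambda).$$

If $N=\lambda/K$, then $C^{-1}\le z+y\le1/K$, and (15) gives $\dot N<0$ for large $\sigma$. Thus $N<\lambda/K$ and $z+y\le1/K$ for all time. By (15), $f(W(t))\ge\phi(V(t))\ge\frac14=\frac12f(0)$.

This holds for every $\hat A_r$ in the event and all sufficiently large $\sigma$. By continuity of measure, there is a $\sigma_0$ such that it holds for all $\sigma\ge\sigma_0$ with probability at least $1-3e^{-R}$. Taking the largest $\sigma_0$ needed in Sections E.2 and E.3 over $r\le R$ completes the proof. ∎
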